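# A sharp convergence threshold for the PMHSS and VPMHSS iteration methods with positive definite sub-systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The PMHSS iteration method and its rotated variant VPMHSS solve $(W+iT)x=b$ through two real sub-systems that contain a free symmetric positive definite (SPD) matrix $V$. We study how much can be gained from $V$ when $W$ is real symmetric, $T$ is SPD, and both sub-systems are required to be SPD. Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $T^{-1}W$, let $\epsilon\ge0$ be the rotation parameter ($\epsilon=0$ for PMHSS), and put

$$\eta=\frac\pi4+\frac12\arctan\epsilon+\frac1n\sum_{j=1}^n\arctan\lambda_j .$$

We prove that some $V$ gives a convergent iteration if and only if $\eta>0$. For fixed $\epsilon$, the infimum of the spectral radius is then $1-\Theta(\eta^2)$, and it equals $1-\eta^2/2+O(\eta^{11/5})$ as $\eta\to0$, uniformly in $n$, $W$ and $T$. We also show that no $V$ brings the spectral radius below the square of the bound of Zheng, Zeng and Zhang. Their hypothesis that $W+\epsilon T$ is SPD therefore forces slow convergence as soon as one $\lambda_j$ is large and negative, even when the unrotated method can converge quickly. The matrices $V$ that we construct use the eigenvectors of $T^{-1}W$ and are dense in general.

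**Keywords** Complex symmetric indefinite linear system · PMHSS method · Convergence theory · Lower bound · Congruence

## 1 Introduction

We are concerned with the complex linear system

$$Ax=(W+iT)x=b,\tag{1}$$

where $W\in\mathbb R^{n\times n}$ is symmetric and possibly indefinite, and $T\in\mathbb R^{n\times n}$ is symmetric positive definite (SPD). Damped time-harmonic wave and vibration problems lead to such systems.

For positive semi-definite $W$, Bai, Benzi and Chen [2] introduced the preconditioned modified HSS (PMHSS) method, which needs only real SPD solves. Zheng, Zeng and Zhang [10] extended it to indefinite $W$ by a rotation. For $\epsilon\ge0$ put

$$\gamma=\tfrac12\operatorname{arccot}\epsilon\in(0,\tfrac\pi4],\qquad M=W+\epsilon T,\qquad N=\sqrt{1+\epsilon^2}\,T=\frac{T}{\sin2\gamma},$$

so that $A=M-e^{-2i\gamma}N$. Their parameter $\alpha$ occurs only in the product $\alpha V$, so we absorb it into $V$.

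**Method 1.1** *(The VPMHSS iteration method [10]) Given a real SPD matrix $V$ and $x_0\in\mathbb C^n$, solve for $k=0,1,2,\dots$*

$$\begin{cases}(V+M)x_{k+\frac12}=(V+e^{-2i\gamma}N)x_k+b,\\ (V+N)x_{k+1}=(V+e^{2i\gamma}M)x_{k+\frac12}-e^{2i\gamma}b.\end{cases}$$

The case $\epsilon=0$ is the PMHSS method. The iteration matrix

$$L(V)=(V+N)^{-1}(V+e^{2i\gamma}M)(V+M)^{-1}(V+e^{-2i\gamma}N)$$

satisfies

$$I-L(V)=2\sin\gamma\;e^{i(\gamma-\pi/2)}F^{-1}A,\qquad F=(V+M)V^{-1}(V+N).\tag{2}$$

In [10], $\epsilon$ is taken so large that $M$ is SPD. Corollary 2.2 there gives the spectral radius bound

$$\rho(L(M))\le\sqrt{\frac12+\frac{\epsilon}{2\sqrt{1+\epsilon^2}}}=\cos\gamma,\tag{3}$$

which is about $1-1/(8\epsilon^2)$ for large $\epsilon$.

This raises two questions. Can a better $V$ improve (3) substantially? And is the rotation needed at all? It was introduced because $V+W$ may be indefinite, but a suitable $V$ also removes that defect. We therefore call a real SPD matrix $V$ *admissible* if $V+M$ is SPD, make no assumption on $M$ itself, and study

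$$\rho_\epsilon=\inf\{\rho(L(V)):V\text{ admissible}\}.$$

Let $\lambda_j$ be the eigenvalues of $T^{-1}W$. We define the *angles* of $A$, their mean and the *margin* by

$$\psi_j=\frac\pi2+\arctan\lambda_j\in(0,\pi),\qquad \bar\psi=\frac1n\sum_{j=1}^n\psi_j,\qquad \eta=\bar\psi-\gamma .$$

A real congruence reduces $A$ to $\operatorname{diag}(-e^{-i\psi_j})$. In particular,

$$\arg\det A\equiv n(\pi-\bar\psi)\pmod{2\pi}.\tag{4}$$

The hypothesis of [10] reads $\min_j\psi_j>2\gamma$. We show that the decisive quantity is the mean angle. Every admissible $V$ gives divergence if $\eta\le0$. If $\eta>0$, then

$$\max\{\cos^2\gamma,\ \cos\eta\}\le\rho_\epsilon\le1-c\,\frac{\gamma^2\eta^2}{\bar\psi}$$

with an absolute constant $c>0$. For fixed $\epsilon$, the lower bound $\cos\eta$ gives the correct leading term of $1-\rho_\epsilon$ as $\eta\to0$, for every system (1).

Other extensions of PMHSS to indefinite systems are given in [3, 9], and more recent splittings and block preconditioners in [1, 7]. These works analyze particular schemes. To our knowledge, the optimization over all $V$ has not been treated for indefinite $W$. The closest obstruction is due to Wathen [8]: for a Hermitian indefinite system, a Hermitian splitting matrix can give a convergent iteration only if it has the same inertia. Lemma 2.1 plays the corresponding role here.

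The idea behind our construction comes from Horn and Steinberg [6] and Furtado and Johnson [5]. Their results show that a *complex* congruence can average the arguments of the eigenvalues of a matrix whose numerical range omits the origin. A trace condition similarly governs stabilization by rotation [4]. Here, however, $V$ must be real, the matrix $F$ is nonsymmetric and nonlinear in $V$, and the estimates must not depend on $n$. Our proofs do not use these results.

Section 2 contains the lower bounds, and Section 3 constructs the matrices $V$. Section 4 gives three examples, and Section 5 concludes the paper.

## 2 Lower bounds for the VPMHSS iteration method

Replacing $V,M,N$ by $Z^*VZ,\ Z^*MZ,\ Z^*NZ$, with $Z$ nonsingular, replaces $L(V)$ by $Z^{-1}L(V)Z$. In the proofs of this section we may therefore take $V=I$. Put

$$X=(I-M)(I+M)^{-1},\qquad Y=(I-N)(I+N)^{-1}.$$

Both matrices are real symmetric, $\|Y\|_2<1$, and

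$$(I+N)L(I)(I+N)^{-1}=(\cos\gamma\,I-i\sin\gamma\,X)(\cos\gamma\,I+i\sin\gamma\,Y).\tag{5}$$

**Lemma 2.1** *Let $V$ be real SPD, and let $V+M$ be nonsingular with $\nu$ negative eigenvalues. Then none of the eigenvalues $\ell_1,\dots,\ell_n$ of $L(V)$ lies in $[1,\infty)$, and the principal arguments satisfy*

$$\sum_{j=1}^n\operatorname{Arg}(1-\ell_j)=n\Big(\frac\pi2-\eta\Big)-\pi\nu.\tag{6}$$

*Proof* Let $\ell$ be a real eigenvalue. By (5) there is a unit vector $u$ with

$$(\cos\gamma\,I-i\sin\gamma\,X)u=\ell\,(\cos\gamma\,I+i\sin\gamma\,Y)^{-1}u .$$

Multiplying by $u^*$ and taking real parts gives

$$1=\ell\,u^*(\cos^2\gamma\,I+\sin^2\gamma\,Y^2)^{-1}u .$$

The quadratic form exceeds $1$ because $\|Y\|_2<1$. Hence $\ell<1$.

Now consider all real symmetric pairs $(M,N)$ such that $N$ is SPD and $I+M$ is nonsingular with $\nu$ negative eigenvalues. This set is connected, and by the first part both sides of (6) are continuous on it. They agree modulo $2\pi$, as one sees by taking determinants in (2) and using (4). It therefore suffices to check (6) for diagonal pairs, and hence for $n=1$.

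If $1+M>0$, then $1-\ell$ has the argument $\pi/2+\gamma-\psi_1$, which lies in $(-\pi,\pi)$. If $1+M<0$, then $M<0$ and so $\psi_1<2\gamma$. The argument $-\pi/2+\gamma-\psi_1$ again lies in $(-\pi,\pi)$. □

**Theorem 2.1** *Let $W$ be real symmetric, $T$ be SPD, $\epsilon\ge0$, and $V$ be admissible. If $\eta\le0$, then $\rho(L(V))>1$. If $\eta>0$, then*

$$\rho(L(V))\ge\max\{\cos^2\gamma,\ \cos\eta\}.$$

*Proof* Every singular value of each factor in (5) is at least $\cos\gamma$. Thus every eigenvalue of $L(V)$ has modulus at least $\cos^2\gamma$.

By (6) with $\nu=0$, some eigenvalue $\ell\ne1$ satisfies $\pi/2-\eta\le\operatorname{Arg}(1-\ell)<\pi$. If $\eta\le0$, then $\operatorname{Re}\ell\ge1$, so $|\ell|>1$. If $0<\eta<\pi/2$, the distance from $1$ to the sector $\{z:\pi/2-\eta\le\operatorname{Arg}z<\pi\}$ is $\cos\eta$, so $|\ell|\ge\cos\eta$. For $\eta\ge\pi/2$ we have $\cos\eta\le0$, and there is nothing to prove. □

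**Corollary 2.1** *If $M$ is SPD, then $\cos^2\gamma\le\rho_\epsilon\le\cos\gamma$. Thus no choice of $\alpha$ and $V$ more than doubles the asymptotic rate guaranteed by (3). If in addition $\lambda_{\min}=\min_j\lambda_j<0$, then*

$$1-\rho_\epsilon\le\sin^2\gamma\le\frac1{4\epsilon^2}<\frac1{4\lambda_{\min}^2}.$$

**Remark 2.1** Both bounds of Theorem 2.1 can be attained. If $M=N=V$, then $L(V)=\cos^2\gamma\,I$. If $n=1$ and $0<\eta<\gamma$, then $M<0$, and $|1-L(V)|$ takes every positive value as $V$ ranges over $(-M,\infty)$. The value $\sin\eta$ gives $|L(V)|=\cos\eta$.

**Remark 2.2** Suppose that one real congruence diagonalizes $W$, $T$ and an admissible $V$, as happens for the choices $V=M$ and $V=T$ tested in [10]. Theorem 2.1 then applies to each diagonal entry, so convergence requires $\min_j\psi_j>\gamma$. To profit from the mean angle, $V$ must couple different eigenvectors.

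**Remark 2.3** If $\eta<0$, then (6) shows that any convergent choice of a real SPD matrix $V$ leaves $V+M$ with more than $n|\eta|/\pi$ negative eigenvalues.

## 3 Spectral assignment for the preconditioned matrix

We first bring $A$ to triangular form with constant diagonal, using a complex basis that is closed under conjugation. We then choose $V$ so that the preconditioned matrix is similar to a triangular one with almost the same diagonal. The conjugation symmetry makes $V$ real.

For a square matrix $E$ write $\operatorname{Im}E=(E-E^*)/(2i)$. Let $J$ be the permutation matrix that reverses the order of the coordinates.

**Lemma 3.1** *Let $A_0$ be a matrix of the form (1), of order $k\ge2$, with angles $\psi_1\le\dots\le\psi_k$. Suppose that*

$$\tfrac12(\psi_1+\psi_2)\le\theta\le\tfrac12(\psi_{k-1}+\psi_k).\tag{7}$$

*Then there are $x\in\mathbb C^k$ and $Q\in\mathbb R^{k\times(k-2)}$ of rank $k-2$ such that*

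$$x^*A_0x=-e^{-i\theta},\qquad x^{\mathsf T}A_0x=0,\qquad Q^{\mathsf T}A_0x=0,\tag{8}$$

*and the angles of $Q^{\mathsf T}A_0Q$ have the sum $\sum_j\psi_j-2\theta$.*

*Proof* We may assume that $A_0=\operatorname{diag}(a_j)$ with $a_j=-e^{-i\psi_j}$. On the convex set $\{p:0\le p_j\le\frac12,\ \sum_jp_j=1\}$, the number $\sum_jp_ja_j$ stays in the open upper half-plane. Its argument takes the values $\pi-\frac12(\psi_1+\psi_2)$ and $\pi-\frac12(\psi_{k-1}+\psi_k)$, so it equals $\pi-\theta$ for some $p$.

No $p_j$ exceeds the sum of the others, so the $p_j$ are the side lengths of a closed, possibly degenerate, plane polygon. Hence there is $x$ with $|x_j|^2=p_j$ and $\sum_ja_jx_j^2=0$. A positive scaling of $x$ gives the first two equations of (8).

The nonzero vectors $A_0x$ and $\overline{A_0x}$ are linearly independent, because $x^{\mathsf T}$ annihilates the first but not the second. The real vectors $y$ with $y^{\mathsf T}A_0x=0$ therefore form a space of dimension $k-2$. Let the columns of $Q$ be a basis of this space, and let $\psi_j'$ be the angles of $Q^{\mathsf T}A_0Q$ in increasing order.

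For $Z_0=(x,Q,\bar x)$, the matrix $Z_0^*A_0Z_0$ is block upper triangular, with diagonal blocks $-e^{-i\theta}$, $Q^{\mathsf T}A_0Q$ and $-e^{-i\theta}$. Taking determinants and using (4) gives

$$\sum_j\psi_j-\sum_j\psi_j'\equiv2\theta\pmod{2\pi}.$$

By Cauchy interlacing, $\psi_j\le\psi_j'\le\psi_{j+2}$. Both sides thus lie in $(0,2\pi)$, and so they are equal. □

We shall use the following observation. If $B$ is upper triangular with constant diagonal $-e^{-i\theta}$, and $\operatorname{Im}(e^{it}B)$ is semi-definite, then the $2\times2$ principal minors give

$$\tfrac12|B_{jk}|\le|\sin(\theta-t)|,\qquad j<k.\tag{9}$$

**Lemma 3.2** *There is a nonsingular $Z\in\mathbb C^{n\times n}$ with $\bar Z=ZJ$ such that $B=Z^*AZ$ is upper triangular, every diagonal entry of $B$ equals $-e^{-i\bar\psi}$, and $\|Z^*TZ\|_2\le17n^{2/3}$.*

*Proof* We maintain a real subspace $\mathcal R$, initially $\mathbb R^n$, with a real basis in which the restriction of $A$ is diagonal. A *step* selects some basis vectors whose angles satisfy (7) with $\theta=\bar\psi$, and applies Lemma 3.1 to their span. It records $x$, replaces that span by the range of $Q$, and keeps the other basis vectors. The dimension of $\mathcal R$ drops by two, and the mean of its angles remains $\bar\psi$.

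While $\dim\mathcal R\ge2$, selecting all basis vectors is always allowed. We can thus continue until $\dim\mathcal R\le1$, recording $x_1,\dots,x_p$. If a real vector $y$ remains, scale it so that $y^{\mathsf T}Ay=-e^{-i\bar\psi}$. Put

$$Z=(x_1,\dots,x_p,\ y,\ \bar x_p,\dots,\bar x_1),$$

omitting $y$ when $n$ is even. Then $\bar Z=ZJ$. By (8), $Z^*AZ$ has the stated triangular form, and in particular $Z$ is nonsingular.

It remains to choose the steps so that the norm bound holds. The quantity $\|Z^*TZ\|_2=\|T^{1/2}ZZ^*T^{1/2}\|_2$ is subadditive over sets of columns. Each column $z$ has $z^*Tz=\sin\bar\psi\le1$, so one step contributes at most $2$. Call the differences between the current angles and $\bar\psi$ the *deviations*; their sum is zero. We use three stages.

*Stage 1.* While there are at least $2n^{1/3}$ positive and at least $2n^{1/3}$ negative deviations, form as many disjoint quadruples as possible, each with two deviations of either sign. Perform a step on each quadruple. Such a sweep lowers the dimension by at least $n^{1/3}$, so there are at most $n^{2/3}$ sweeps. Columns from different quadruples of one sweep are $T$-orthogonal, so a whole sweep contributes at most $2$. This stage contributes at most $2n^{2/3}$. At its end, the sum $D$ of the moduli of the deviations is at most $4\pi n^{1/3}$.

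*Stage 2.* Let $u$ and $-v$ be the largest and smallest deviations. While $\dim\mathcal R\ge3$ and $\min\{u,v\}>n^{-1/3}$, choose a third deviation $w$ with $|w|\le\min\{u,v\}$. One exists: if $v\le u$, the other deviations have the sum $v-u\le0$, so one of them lies in $[-v,0]$; the case $u\le v$ is symmetric. The triple satisfies (7), and a step replaces it by the single deviation $u-v+w$. This lowers $D$ by at least $2\min\{u,v\}>2n^{-1/3}$. There are at most $2\pi n^{2/3}$ such steps, and they contribute at most $4\pi n^{2/3}$.

*Stage 3.* Finish with arbitrary steps. If $\dim\mathcal R\le2$ at the start of this stage, it contributes at most $2$. Otherwise the smallest or the largest angle at that time, say $t$, is within $n^{-1/3}$ of $\bar\psi$, and $\operatorname{Im}(e^{it}A)$ is semi-definite on $\mathcal R$. By (9), the principal submatrix of $Z^*TZ=\operatorname{Im}B$ belonging to this stage has off-diagonal entries of modulus at most $n^{-1/3}$. Its norm is at most $1+n^{2/3}$.

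The total is at most $(4+4\pi)n^{2/3}\le17n^{2/3}$. □

Now let $\eta>0$. With $Z$ as in Lemma 3.2,

$$\sin2\gamma\;Z^*NZ=\operatorname{Im}B,\qquad \sin2\gamma\;Z^*MZ=\operatorname{Im}(e^{2i\gamma}B).$$

Corresponding off-diagonal entries of these two matrices have equal moduli, at most $\sin\bar\psi$ by (9). Their diagonal entries are $\sin\bar\psi$ and $\sin(\bar\psi-2\gamma)$. Since $\bar\psi>\gamma$, all entries have modulus at most $\bar\psi$. Moreover, $\operatorname{Im}B$ is positive definite, so each of its rows has squared norm at most $\|\operatorname{Im}B\|_2\sin\bar\psi\le17n^{2/3}$. Hence every row of $Z^*MZ$ and $Z^*NZ$ has Euclidean norm at most

$$\kappa=\frac{\min\{\bar\psi\,n^{1/2},\ 5n^{1/3}\}}{\sin2\gamma}.\tag{10}$$

**Lemma 3.3** *There are absolute constants $c_0,C_0>0$ with the following property. If $\eta>0$, $s>0$ and $s\kappa\sqrt n\le c_0$, then for some admissible $V$ the eigenvalues of $L(V)$ are*

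$$\ell_j=1-\frac{ihe^{-i\eta}}{1+e_j},\qquad h=2s\sin\gamma,\qquad |e_j|\le C_0s^2\kappa^2 .$$

*In particular,*

$$1-|\ell_j|^2\ge\frac{2h(\sin\eta-|e_j|)-h^2}{|1+e_j|^2}.\tag{11}$$

*Proof* Write $E^\#=JE^{\mathsf T}J$, and call $E$ *persymmetric* if $E^\#=E$. The map $\#$ reverses products, commutes with $*$, and preserves the strictly lower triangle. From $\bar Z=ZJ$ we get $(Z^*EZ)^\#=Z^*E^{\mathsf T}Z$. Thus $E$ is real symmetric exactly when $sZ^*EZ$ is Hermitian and persymmetric.

We apply the congruence $E\mapsto sZ^*EZ$ to all matrices and keep their names. Then $A=sB$ is upper triangular and persymmetric. We seek $V=I+H$ with $H$ Hermitian and persymmetric.

Let $\|E\|_\circ$ be $\sqrt n$ times the largest Euclidean norm of a row or column of $E$. Then

$$\|E\|_2\le\|E\|_\circ,\qquad \|EE'\|_\circ\le\|E\|_\circ\|E'\|_\circ,\qquad |(EE')_{jj}|\le\tfrac1n\|E\|_\circ\|E'\|_\circ.\tag{12}$$

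Put $\mu=s\kappa\sqrt n$, so that $\|M\|_\circ,\|N\|_\circ\le\mu$. Assume that $\mu\le1/24$ and $\|H\|_\circ\le3\mu$.

We first replace $F$ by a persymmetric matrix. Define

$$R=V+e^{-2i\gamma}N,\qquad G=RV^{-1}(V+N)=(V+N)V^{-1}R,$$

$$S=(I+R^{-1}A)^{1/2},\qquad \widetilde F=S^\#GS,$$

where the square root is given by the binomial series. Both $G$ and $\widetilde F$ are persymmetric. We have $S^\#=(I+AR^{-1})^{1/2}$ and $AS=S^\#A$. Since $R+A=V+M$, we also have $(S^\#)^2G=F$. Therefore

$$\widetilde F^{-1}A=S^{-1}(F^{-1}A)S.\tag{13}$$

Next expand $\widetilde F$ as a power series in the noncommuting variables $H,M,N$. The sum of the moduli of the coefficients of degree $k$ is at most the coefficient of $t^k$ in

$$\Big(\frac{1-2t}{1-4t}\Big)^2\frac{(1+2t)^2}{1-t}.$$

This majorant converges for $|t|<1/4$ and depends on neither $n$ nor $\gamma$. The linear part of $\widetilde F$ is $A+H+(1+e^{-2i\gamma})N=H+M+N$. By (12) there is thus an absolute constant $C_0$ such that

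$$\widetilde F=I+H+M+N+E(H),\qquad \|E(H)\|_\circ\le C_0\mu^2,\qquad |E(H)_{jj}|\le\frac{C_0\mu^2}{n}.$$

The remainder $E(H)$ is persymmetric and continuous in $H$. Let $E_L(H)$ be its strictly lower triangular part, and take $c_0=\min\{1/24,\,1/(2C_0)\}$. The continuous map

$$H\mapsto-M-N-E_L(H)-E_L(H)^*$$

has Hermitian persymmetric values of norm at most $2\mu+2C_0\mu^2\le3\mu$. By Brouwer's theorem it has a fixed point in the ball of Hermitian persymmetric matrices with $\|H\|_\circ\le3\mu$.

At this fixed point, $\widetilde F$ is upper triangular with diagonal entries $1+e_j$, where $e_j=E(H)_{jj}$. Since $4\mu<1$, both $V$ and $V+M$ are positive definite. Undoing the congruence gives a real admissible matrix. The formula for $\ell_j$ follows from (2) and (13). Finally, $\operatorname{Re}[ie^{-i\eta}(1+\bar e_j)]\ge\sin\eta-|e_j|$ gives (11). □

To remove the dependence on $n$, we divide the angles into groups of bounded size.

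**Lemma 3.4** *For every integer $q\ge1$, the angles can be partitioned into groups of fewer than $2q$ elements whose means differ from $\bar\psi$ by at most $\pi/q$.*

*Proof* If $n<2q$, use one group. Otherwise apply the classical one-dimensional Steinitz rearrangement to the numbers $\psi_j-\bar\psi$: append a nonpositive term when the partial sum is nonnegative, and a positive term otherwise. This is possible because the total is zero. All partial sums then lie in $(-\bar\psi,\pi-\bar\psi)$, so every sum of consecutive terms has modulus less than $\pi$. Cut the sequence into consecutive groups with sizes in $[q,2q)$. □

**Theorem 3.1** *Let $W$ be real symmetric, $T$ be SPD, $\epsilon\ge0$ and $\eta>0$. There are an absolute constant $c>0$ and a constant $C_\epsilon$ depending only on $\epsilon$ such that*

$$1-\rho_\epsilon\ge c\,\frac{\gamma^2\eta^2}{\bar\psi}\tag{14}$$

*and*

$$\frac{\eta^2}2-C_\epsilon\,\eta^{11/5}\le1-\rho_\epsilon\le\frac{\eta^2}2.\tag{15}$$

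*Proof* Given a partition of the angles, a real congruence splits $A$ into a corresponding direct sum. We choose $V$ block by block, and primes denote quantities belonging to one block.

For (14), apply Lemma 3.4 with $q=\lceil2\pi/\eta\rceil$. Every group then has $n'\le5\pi/\eta$, $\eta'\ge\eta/2$ and $\bar\psi'\le\frac32\bar\psi$.

As long as a group has mean greater than $5\pi/6$, split off its largest angle as a block of order one. That angle exceeds $2\gamma$, so $M'>0$. By (5), the choice $V'=M'$ gives a spectral radius at most $\cos\gamma$. This suffices for (14), because $\eta^2/\bar\psi<\pi$.

Such a removal does not raise the mean of the group, and leaves it above $2\pi/3$ if the group is still nonempty. Hence every remaining group has $\min\{\eta/2,\,5\pi/12\}\le\eta'\le5\pi/6$, and therefore $\sin\eta'\ge\eta/(2\pi)$.

To these groups apply Lemma 3.3 with $s=a\eta\sin2\gamma/\bar\psi$, where $a>0$. The first alternative in (10) gives

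$$s\kappa'\sqrt{n'}\le24a,\qquad s^2\kappa'^2\le36a^2\eta,\qquad h\le2a\eta .$$

For a sufficiently small absolute constant $a$, the lemma applies, with $|e_j|\le\frac14\sin\eta'$ and $h\le\frac12\sin\eta'$. By (11),

$$1-|\ell_j|\ge\frac{1-|\ell_j|^2}{2}\ge\frac{h\sin\eta'}4\ge\frac{a\,\eta^2\sin\gamma\sin2\gamma}{4\pi\bar\psi}.$$

This proves (14).

The upper bound in (15) follows from Theorem 2.1. For the lower bound we may assume that $\eta$ is smaller than a constant depending on $\epsilon$, since otherwise it suffices to enlarge $C_\epsilon$. Apply Lemma 3.4 with $q=\lceil a\eta^{-6/5}\rceil$, where $a>0$ now depends on $\epsilon$. Every group has $\eta'=\eta+O(\eta^{6/5})>0$ and $n'\le4a\eta^{-6/5}$.

Choose $s=\eta/(2\sin\gamma)$, so that $h=\eta$. The second alternative in (10) gives

$$s\kappa'\sqrt{n'}\le\frac{5(4a)^{5/6}}{2\sin\gamma\sin2\gamma},\qquad s^2\kappa'^2=O(\eta^{6/5}).$$

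Fix $a$ so that the first bound is at most $c_0$. Then (11) yields $1-|\ell_j|^2\ge\eta^2-O(\eta^{11/5})$, with constants depending only on $\epsilon$. This proves (15). □

Setting $\epsilon=0$ in Theorems 2.1 and 3.1 tells us when the rotation can be omitted.

**Corollary 3.1** *Let $W$ be real symmetric and $T$ be SPD. The PMHSS method converges for some real SPD matrix $V$ with $V+W$ SPD if and only if*

$$\frac1n\sum_{j=1}^n\arctan\lambda_j>-\frac\pi4 .$$

*In that case $1-\rho_0$ lies between two absolute positive multiples of $\eta^2$. The condition holds whenever at most half of the eigenvalues of $W$ are negative, however large they are.*

We can also optimize over the rotation.

**Corollary 3.2** *There is an absolute constant $c_1>0$ such that every system (1) satisfies*

$$c_1\bar\psi^3\le1-\inf_{\epsilon\ge0}\rho_\epsilon\le\tfrac12\bar\psi^2 .$$

*Proof* Use (14) with $\gamma=\bar\psi/4$, and Theorem 2.1 with $\eta<\bar\psi$. □

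**Remark 3.1** Neither exponent can be improved. If all angles are equal, then $\gamma=\bar\psi/4$ makes $M$ SPD, and (3) gives $1-\rho_\epsilon\ge1-\cos(\bar\psi/4)$. The exponent $3$ is attained in Example 4.3.

## 4 Examples

All three examples are worked out analytically.

**Example 4.1** Let $W=\operatorname{diag}(\Lambda,-\Lambda)$ and $T=I$, with $\Lambda\ge4$. Take $\epsilon=0$ and

$$V^{-1}=\frac12\begin{pmatrix}1+0.3/\Lambda&\sqrt{1-0.49/\Lambda^2}\\ \sqrt{1-0.49/\Lambda^2}&1-0.3/\Lambda\end{pmatrix}.$$

This matrix has trace $1$ and determinant $0.1/\Lambda^2$. The eigenvalues of $V^{-1}W$ are $0.5$ and $-0.2$, so $V$ is admissible. Expanding $\det(A-iyF)$ shows that the eigenvalues of $L(V)$ are $1-(1+i)y$, where

$$(4y-1)(6y-1)+\Lambda^{-2}(1.2y^2-2.3y+1)=0 .$$

The left side is positive at $y=1/6$ and $y=1/4$, and negative at $y=1/5$. Both roots thus lie in $(1/6,1/4)$, and

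$$\rho(L(V))<\sqrt{26}/6<0.85\qquad\text{for all }\Lambda\ge4 .$$

For comparison, let $\Lambda=100$. If $\epsilon$ makes $M$ SPD, then Corollary 2.1 gives $\rho(L(V))>0.999975$ for every real SPD matrix $V$.

**Example 4.2** Let $K$ be the five-point negative Laplacian on the unit square, with Dirichlet boundary conditions and mesh width $\Delta$. Put $W=K-\omega^2I$ and $T=\tau I$, where $\tau>0$ and $2\pi^2<\omega^2\le4/\Delta^2$. This is a system of the type in [10, Example 4.1], with viscous damping only.

The spectrum of $K$ is symmetric about $4/\Delta^2$, so $\sum_j\arctan\lambda_j\ge0$. For $\epsilon=0$ we obtain $\eta\ge\pi/4$. By Corollary 3.1, $\rho_0$ is at most an absolute constant less than one, independently of $\Delta$, $\omega$ and $\tau$.

On the other hand, the smallest eigenvalue of $K$ is less than $2\pi^2$. Every $\epsilon$ that makes $M$ SPD therefore has

$$\rho_\epsilon>1-\frac{\tau^2}{4(\omega^2-2\pi^2)^2}.$$

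**Example 4.3** Let $n\ge11$, $T=I$ and $W=\operatorname{diag}(1,-n^4,\dots,-n^4)$. Then $3\pi/(4n)\le\bar\psi\le3/n$. We claim that

$$1-\rho_\epsilon\le54/n^3\le5\bar\psi^3\qquad\text{for every }\epsilon\ge0 .$$

By Theorem 2.1 we may assume that $\gamma<3/n$. If $\epsilon\ge n^2$, the same theorem gives $1-\rho_\epsilon\le1/(4n^4)$.

Let $\epsilon<n^2$ and let $V$ be admissible. The number $|\det L(V)|^2$ is the product of

$$f(t)=1-\frac{4t\sin^2\gamma}{(1+t)^2}$$

over the eigenvalues $t$ of $V^{-1}M$ and of $V^{-1}N$. We always have $f(t)\ge\cos^2\gamma$, and $f(t)\ge1$ for $-1<t\le0$.

Only one eigenvalue of $V^{-1}M$ is positive. On the span of the last $n-1$ coordinate vectors, admissibility gives $V\succ(n^4-\epsilon)I$. Hence $n-1$ eigenvalues of $V^{-1}N$ are at most $(n^2+1)/(n^4-n^2)\le1/n$. It follows that

$$\rho(L(V))^{2n}\ge\cos^4\gamma\,\Big(1-\frac{4\sin^2\gamma}n\Big)^{n-1}\ge1-6\sin^2\gamma\ge1-\frac{54}{n^2}.$$

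Since $54/n^2\le1/2$, this implies $\rho(L(V))\ge1-54/n^3$, as claimed.

## 5 Conclusions

For real symmetric $W$ and SPD $T$, the VPMHSS method with SPD sub-systems can be made convergent exactly when the mean angle $\bar\psi$ exceeds $\gamma$. For fixed $\epsilon$, the margin $\bar\psi-\gamma$ determines $1-\rho_\epsilon$ up to constants, and it determines the exact leading term near the threshold. Under the hypothesis of [10], the rate guaranteed there can at most be doubled. Without that hypothesis the gain can be arbitrarily large, as Examples 4.1 and 4.2 show.

These results concern the spectral radius of the stationary iteration, not its transient behavior or its acceleration by GMRES. The lower bounds cover every admissible $V$, sparse or dense. The upper bounds are existence results whose matrices are dense in general, so they do not by themselves give a cheaper solver. The exact value of $\rho_\epsilon$ for a general system remains open.
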